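# When Does Competition Deter the Non-Neutrality That Harms End-Users? An Exact Criterion for a Covered ISP Duopoly

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lotfi, Sarkar and Kesidis found that an Internet Service Provider (ISP) can lose profit by becoming non-neutral when a large Content Provider (CP) can withhold her content from the neutral rival. We ask whether this deterrent ever protects End-Users (EUs). We study their covered duopoly with non-negative side payments and bounded access fees. We allow mixed equilibria, and any taste distribution with strictly monotone hazard rates under which both ISPs are active in the neutral regime. Suppose that, in that regime, the rival earns at least her contribution to total surplus. We prove that in every equilibrium, for all qualities and sensitivities, a unilateral move to non-neutrality that does not benefit the adopter strictly raises EU welfare. The condition is exact: when it fails, there is an open set of qualities for which the adopter and the EUs both lose in every equilibrium. The condition holds whenever the adopter serves at least half of the neutral market, and for both ISPs in the original uniform model. Hence, if adoption is costless, two ISPs stay neutral voluntarily only when EUs would gain from the larger one becoming non-neutral. With three ISPs, we construct an equilibrium in which voluntary neutrality does protect EUs.

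## I. Introduction

A common argument against net neutrality rules is that competition makes them unnecessary, because the market punishes an ISP whose practices harm subscribers [3]. The game of Lotfi, Sarkar and Kesidis [1], [2] is well suited to testing this argument. One ISP is neutral, the other sells a premium quality, and a large CP can steer EUs by withdrawing her content from the neutral ISP. Two findings of [2] stand out. Non-neutrality can lower the welfare of EUs, and it can lower the profit of the ISP that adopts it. In the second situation, [2] concludes that the regulator need not intervene.

For competition to do the regulator's work, the two situations must overlap: some move that would harm EUs must also be unprofitable. This question is left open in [2]. The comparisons there are largely numerical, assume uniformly distributed EUs, and concern pure equilibria, which do not always exist. We determine exactly when the overlap is possible.

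### Analytical Results

The duopoly results hold under Assumptions 1 and 2 below. Their main requirements are strictly monotone hazard rates, non-negative side payments and bounded fees. Let $\Gamma$ be the neutral ISP's contribution to total surplus minus her profit, both measured when the two ISPs are neutral. This number does not depend on the CP or on the premium service.

First, suppose $\Gamma\le 0$. In every equilibrium, pure or mixed, the neutral ISP loses, and either the adopter or the EUs strictly gain (Theorem 1).

Second, for every distribution there is an open set of qualities on which the adopter loses in every equilibrium and EU welfare changes by approximately $-\Gamma$ (Theorem 2). Thus a harmful move can be deterred if and only if $\Gamma>0$.

Third, $\Gamma<0$ whenever the adopter has at least half of the neutral market, and one half cannot be lowered. In the uniform model, $\Gamma<0$ for both ISPs at all positive transport costs. So, with costless adoption, voluntary neutrality in a duopoly always withholds a gain from EUs (Corollaries 2 and 3).

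Finally, this conclusion depends on the number of ISPs. It fails in a symmetric market with three ISPs and log-concave tastes (Theorem 3).

### Related Works

The model and the backward induction of its last three stages come from [1]. For uniform tastes and pure equilibria, [2] already reports that the neutral ISP loses and gives an instance in which the adopter loses.

Ma and Misra [4] show that a neutral "public option" ISP aligns a rival's incentives with consumer surplus, in a model without a CP that steers users. Guo et al. [5] find that a competing ISP always wants to charge for priority in their model. Bourreau, Kourandi and Valletti [6] compare a neutral regime with a discriminatory one and find that ISPs need not gain from the latter. Kourandi, Krämer and Valletti [7] study exclusivity that is contracted in advance. To our knowledge, none of these works characterizes when an adopter and the EUs can lose together.

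Several ideas used here are classical. Comparing a firm's profit with its contribution to surplus comes from the theory of excess entry [8], and its connection with log-concavity appears in [9]. That becoming a tougher price competitor can backfire is due to [10]. Reasoning from the extreme prices of a mixed equilibrium is standard [11], as is the equal-profit bound on a price distribution [12].

### Organization of the Paper

Section II presents the model. Section III reduces it to a game in access fees, and Section IV treats the neutral benchmark. Section V states the main results, and Section VI discusses their scope. The proofs are in the Appendices.

## II. Model and Formulation

There are a neutral ISP (N), a non-neutral ISP (NoN), one CP and a unit mass of EUs. Both ISPs have marginal cost $c$. The free and premium qualities satisfy $0<\tilde q_f<\tilde q_p$. The stages are as follows.

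1. The ISPs simultaneously set access fees $p_N=c+x$ and $p_{NoN}=c+y$. We call $x$ and $y$ their *margins*.
2. ISP NoN announces the side payment for the premium quality.
3. The CP chooses $q_N\in\{0,\tilde q_f\}$ and $q_{NoN}\in\{0,\tilde q_f,\tilde q_p\}$.
4. Each EU joins exactly one ISP.

An ISP earns her margin on each subscriber. ISP NoN also receives the side payment if $q_{NoN}=\tilde q_p$. If a fraction $u$ of EUs joins ISP N, the CP earns $\kappa_{ad}\big(uq_N+(1-u)q_{NoN}\big)$ less any side payment.

Up to a term that does not depend on any decision, an EU of type $\theta$ obtains $\kappa_uq_N-p_N+\theta$ from ISP N and $\kappa_uq_{NoN}-p_{NoN}$ from ISP NoN. The sensitivities $\kappa_u,\kappa_{ad}$ are positive. We write

$$
\delta=\kappa_u(\tilde q_p-\tilde q_f),\quad \gamma=\kappa_u\tilde q_p,\quad h=\gamma-\delta,\quad \lambda=\frac{\delta}{\gamma},\quad \rho=\frac{\kappa_{ad}}{\kappa_u}.
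$$

Let $F$ be the distribution function of $\theta$, let $H=1-F$, and let $I(z)=\int_z^\infty H$.

**Assumption 1.** The type $\theta$ has a density $f$ that is positive and continuous on an interval $(\theta_-,\theta_+)$, possibly unbounded, and zero elsewhere. On this interval, $A=H/f$ is strictly decreasing, $B=F/f$ is strictly increasing, and the equation $z=A(z)-B(z)$ has a root $z^*$.

The monotonicity holds for normal and logistic tastes and for every log-concave density on a bounded interval. The root exists whenever $\theta_-\le0\le\theta_+$. In [1], [2], $\theta$ is uniform on $[-t_N,t_{NoN}]$, where $t_N$ and $t_{NoN}$ are the transport costs.

We put $(A,B)=(\infty,0)$ for $z\le\theta_-$ and $(A,B)=(0,\infty)$ for $z\ge\theta_+$. Both $H$ and $F$ are log-concave. In particular, $I$ is finite, and $I/H$ is non-increasing where $H>0$.

**Assumption 2.** The side payment is non-negative. Margins satisfy $x\in[0,P]$ and $y\in[-\rho\delta,P]$, where $P>\max\{A(z^*),B(z^*)\}$ is arbitrary. The CP buys the premium quality when indifferent, and offers the free quality on both ISPs when she does not buy it. A tie between her two premium options is settled by a public lottery drawn before Stage 2, whose odds may depend on the fees.

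**Remark 1.** ISP NoN may price below cost. The bound $y\ge-\rho\delta$ removes only fees at which no acceptable side payment covers her loss on subscribers. Negative side payments are allowed in [1] but not here. The side payment is positive in all the equilibria reported in [2].

## III. The Sub-Game Perfect Nash Equilibrium

### Stage 4: EUs choose an ISP

Let $d=x-y$, and call $g=\kappa_u(q_{NoN}-q_N)$ the *gap*. An EU joins ISP N when $\theta$ exceeds the *cutoff* $z=d+g$, so $u=H(z)$. After dropping a constant common to the neutral and non-neutral regimes, the welfare of EUs is $\kappa_u(q_{NoN}-\tilde q_f)-y+I(z)$.

### Stages 3 and 2: Qualities and the side payment

Without the premium quality, the CP earns $\kappa_{ad}\tilde q_f$. With it, she either stays on ISP N ($g=\delta$) or withdraws ($g=\gamma$). Her revenue then exceeds $\kappa_{ad}\tilde q_f$ by $\rho\big(\delta-gH(d+g)\big)$. The most she will pay is therefore

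$$
\sigma(d)=\rho\Big(\delta-\min_{g\in\{\delta,\gamma\}}gH(d+g)\Big)\ \ge\ \rho\delta F(d+\delta). \tag{1}
$$

This function is continuous and non-decreasing. ISP NoN either charges $\sigma(d)$, which we call a *sale*, or asks for more, which we call a *refusal*. She takes the better option and may randomize when indifferent. The CP earns $\kappa_{ad}\tilde q_f$ in both cases. With $g$ the minimizer in (1), the other payoffs are:

| | Cutoff $z$ | ISP N | ISP NoN | EUs |
|---|---|---|---|---|
| Sale | $d+g$ | $xH(z)$ | $yF(z)+\sigma(d)$ | $\delta-y+I(z)$ |
| Refusal | $d$ | $xH(z)$ | $yF(z)$ | $-y+I(z)$ |

From now on, "the gap" means this minimizer, whether or not a sale takes place. Every sale satisfies

$$
gu\le\delta,\qquad 0\le\sigma\le\rho\delta(1-u). \tag{2}
$$

**Lemma 1.** *Up to relabeling outcomes that have identical payoffs, the following hold.*

1. *There is $\hat d\in(-\infty,\infty]$ such that the gap is $\delta$ for $d<\hat d$ and $\gamma$ for $d>\hat d$. If $\hat d$ is finite, then $\gamma H(\hat d+\gamma)=\delta H(\hat d+\delta)>0$.*
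2. *Refusals occur only when $y<0$.*

### Stage 1: ISPs choose access fees

An *equilibrium* consists of measurable tie-breaking lotteries and independent random margins $X,Y$ that are best replies to each other under the payoffs above. Pure equilibria are included. We denote the expected payoffs of the ISPs and the EUs by $\pi_N$, $\pi_{NoN}$ and $U$.

Market shares jump at $\hat d$, so pure equilibria may fail to exist. A direct application of [13] shows that statements about all equilibria are nevertheless not vacuous.

**Lemma 2.** *An equilibrium exists.*

## IV. Benchmark Case: Both ISPs Neutral

When both ISPs are neutral, the payoffs are those in the second row of the table. Each profit is log-concave in the ISP's own positive margin. Hence the unique pure equilibrium with both ISPs active is $x^*=A(z^*)$, $y^*=B(z^*)$. With $n=H(z^*)$ the share of ISP N,

$$
z^*=x^*-y^*,\qquad x^*(1-n)=y^*n,
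$$

$$
\pi_N^*=x^*n,\qquad \pi_{NoN}^*=y^*(1-n),\qquad U^*=I(z^*)-y^*.
$$

Moving all subscribers of ISP N to her rival would reduce total surplus by $\int_{z^*}^\infty\theta\,dF$. Her contribution minus her profit is therefore

$$
\Gamma=\int_{z^*}^\infty(\theta-x^*)\,dF=I(z^*)-y^*n=U^*+\pi_{NoN}^*. \tag{3}
$$

## V. The Outcome of the Game and Its Implications

### A. Who Gains from Non-Neutrality?

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $\Gamma\le0$. For all $\kappa_u,\kappa_{ad}>0$ and $0<\tilde q_f<\tilde q_p$, every equilibrium, pure or mixed, satisfies:*

1. $\pi_N<\pi_N^*$;
2. *if $\pi_{NoN}\le\pi_{NoN}^*$, then $U>U^*$.*

**Remark 2.** The difficulty in item 2 comes from mixed equilibria. ISP NoN may quote a high fee in the hope that the CP withdraws from ISP N. If ISP N prices low enough to prevent this, the adopter and the EUs can both do badly. Lemma 7 uses the rival's option to undercut to bound the frequency of such fees. The bound is just strong enough for the quality gain $\delta$ to cover their cost.

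**Theorem 2.** *Let Assumptions 1 and 2 hold, with $\Gamma$ of either sign. Fix $\kappa_u,\kappa_{ad}>0$ and $\eta>0$. There is a non-empty open set of qualities $(\tilde q_f,\tilde q_p)$ on which every equilibrium satisfies*

$$
\pi_{NoN}^*-\eta<\pi_{NoN}<\pi_{NoN}^*,\qquad \pi_N<\eta,\qquad |U-U^*+\Gamma|<\eta .
$$

The two theorems and Lemma 2 give the exact criterion.

**Corollary 1.** *Under Assumptions 1 and 2, fix the taste distribution and the sensitivities. The following are equivalent.*

1. $\Gamma>0$.
2. *For some qualities, some equilibrium has $\pi_{NoN}\le\pi_{NoN}^*$ and $U\le U^*$.*
3. *For a non-empty open set of qualities, both ISPs and the EUs are strictly worse off than in the benchmark in every equilibrium.*

The sign of $\Gamma$ can often be read from market shares.

**Corollary 2.** *Under Assumption 1, $n\le1/2$ implies $\Gamma<0$. For every $n\in(1/2,1)$, some distribution satisfying Assumption 1 has benchmark share $n$ and $\Gamma>0$. In the uniform model, $\Gamma=-nt_N/2$.*

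**Example.** Let $t_N=t_{NoN}=1$, $\kappa_u=1$, $\kappa_{ad}=3$ and $\tilde q_p-\tilde q_f=0.15$. Then $\pi_{NoN}^*=0.5$ and $U^*=-0.75$.

For $\tilde q_p\ge1$ and large $P$, the margins $x=0$, $y=\tilde q_p-1$ form an equilibrium, namely outcome (a) of [2]. Indeed, ISP N attracts nobody at any fee. A higher fee for ISP NoN lowers her payoff while the CP withdraws from ISP N, and yields at most $0.32$ once the CP stays. A lower fee attracts no further EUs.

At $\tilde q_p=1$ we get $(\pi_{NoN},U)=(0.45,\,0.15)$, so a move that would help EUs is deterred. At $\tilde q_p=3$ we get $(2.45,\,-1.85)$, so a move that harms them is profitable.

### B. Can Competition Replace Regulation?

Add an initial stage in which each ISP decides, at no cost, whether to become non-neutral. If neither does, the benchmark is played. Call neutrality *self-enforcing* if, for each ISP, the game in which she alone adopts has an equilibrium that pays her no more than the benchmark. We say that this equilibrium *deters* her. This is exactly the condition under which no ISP wants to deviate from universal neutrality.

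**Corollary 3.** *Let Assumptions 1 and 2 hold, and let adoption be costless.*

1. *If neutrality is self-enforcing, then every equilibrium that deters an ISP with benchmark share at least $1/2$ gives EUs strictly higher welfare than neutrality. In the uniform model this holds for both ISPs, at all positive transport costs.*
2. *If $F$ is symmetric about zero, then for all sensitivities neutrality is self-enforcing on a non-empty open set of qualities.*

Thus voluntary neutrality can arise, but it is not evidence that competition is shielding EUs. Whenever adoption by the larger ISP would harm them, it strictly raises her profit. Only a strictly smaller ISP can be deterred from a harmful move, and only when her rival earns less than her contribution.

A third ISP changes this conclusion. Extend the game to three ISPs, with the CP choosing a quality in $\{0,\tilde q_f\}$ separately on each neutral ISP.

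**Theorem 3.** *There is a symmetric market with three ISPs, and a log-concave joint density of taste differences, in which unilateral adoption has a pure equilibrium that makes the adopter, both rivals and the EUs strictly worse off than the symmetric neutral equilibrium. In this market, neutrality is self-enforcing and the deterred move would harm EUs.*

## VI. Discussions on the Scope of the Model

The duopoly results are unchanged if the CP may choose any $q_N\in[0,\tilde q_f]$. The function $g\mapsto gH(d+g)$ is strictly log-concave where positive, so any minimizer on $[\delta,\gamma]$ is an endpoint or gives the same payoffs as $\gamma$. This extends the observation made in [2] for uniform tastes. The results also hold if a sale gives ISP NoN only a fixed fraction $\beta\in(0,1]$ of the CP's gain: replace $\rho$ by $\beta\rho$ throughout.

Our comparisons concern aggregate EU welfare and adoption by one ISP. They do not rank neutrality against a regime in which both ISPs adopt. We make no claim about uncovered markets or negative side payments. A large fixed cost of adoption can deter any move, so Corollary 3 needs adoption to be costless.

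## Appendix A. Proof of Lemmas 1 and 2

**Proof of Lemma 1.** For $d<\theta_+-\delta$, let $R(d)=H(d+\gamma)/H(d+\delta)$. The CP strictly prefers the gap $\gamma$ exactly when $R(d)<\lambda$. Where positive,

$$
R(d)=\exp\Big(-\int_{d+\delta}^{d+\gamma}\frac{ds}{A(s)}\Big).
$$

Thus $R$ is continuous and non-increasing, and it is strictly decreasing while its value lies in $(0,1)$. It tends to $1$ as $d\to-\infty$. Let $\hat d$ be the unique solution of $R=\lambda$, or $\infty$ if there is none.

If $\theta_+$ is finite, then $R$ reaches $0$, so $\hat d$ is finite. For $d\ge\theta_+-\delta$, both gaps leave ISP N without subscribers and give the same payoffs. We label the gap $\gamma$ there.

Suppose a refusal is optimal at some $y\ge0$. Then $\sigma(d)=0$. By (1), $F(d+\delta)=0$ and the gap $\delta$ is optimal for the CP. A sale with this gap leaves all EUs with ISP N and gives the same payoffs as the refusal, so we relabel the refusal as this sale. ∎

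When $\hat d$ is finite, we use the notation

$$
y_0=-\hat d,\quad a=\hat d+\delta,\quad b=\hat d+\gamma,\quad v=H(b)=\lambda H(a),
$$

$$
m=a+\frac{I(a)}{H(a)},\qquad \ell=\frac{h}{\ln(1/\lambda)}.
$$

Here $m=E[\theta\mid\theta>a]$, and $\ell$ is the logarithmic mean of $\delta$ and $\gamma$. Since $0<v<1$, the point $b$ lies in $(\theta_-,\theta_+)$. Also, $\ln(1/\lambda)=\int_a^b ds/A(s)<h/A(b)$. Hence

$$
A(b)<\ell,\qquad \delta<\ell<\gamma. \tag{4}
$$

**Proof of Lemma 2.** Simon and Zame [13] prove the following. Suppose the strategy spaces are compact metric spaces, and the payoff correspondence is bounded and upper hemicontinuous with non-empty compact convex values. Then some measurable selection from it has a mixed Nash equilibrium.

Here there are four continuations: a gap of $\delta$ or $\gamma$, followed by a sale or a refusal. Each has payoffs continuous in $(x,y)$, and is consistent with optimal play on a closed set of margins. The convex hull of the payoff vectors of the consistent continuations therefore meets the hypotheses. Any measurable selection from it is implemented by measurable tie-breaking lotteries. ∎

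## Appendix B. Two Lemmas on Refusals

**Lemma 3.** *Every refusal has $d>x$ and $F(d)\le1/2$. If $\hat d$ is finite, it also has $d<m$.*

*Proof.* By Lemma 1, $y<0$, so $d>x$. Optimality of the refusal gives

$$
-y\big(H(d)-H(d+g)\big)\ge\rho\big(\delta-gH(d+g)\big).
$$

Since $-y\le\rho\delta$, it follows that

$$
\delta F(d)\le(g-\delta)H(d+g). \tag{5}
$$

The right side is at most $gH(d+g)\le\delta H(d+\delta)\le\delta H(d)$. Thus $F(d)\le1/2$.

Now suppose $D:=d-a\ge I(a)/H(a)$. Then $F(d)>0$, so (5) forces $g=\gamma$ and $H(d+\gamma)>0$. We have $h/\delta=(H(a)-H(b))/H(b)$ and $d+\gamma\ge b+D$. Therefore

$$
H(a)-H(a+D)\le F(d)\le\big(H(a)-H(b)\big)\frac{H(b+D)}{H(b)}. \tag{6}
$$

The last fraction is less than $1$, so $a+D<b$.

Put $\alpha=H(a+D)/H(a)\in(0,1)$ and $\beta=H(a+2D)/H(a+D)$. Log-concavity and (6) give

$$
\alpha\ge\beta\ge \frac{H(b+D)}{H(b)}\ge1-\alpha.
$$

In particular, $\alpha\ge1/2$. The average of a log-concave function over an interval is at least the geometric mean of its endpoint values. Applying this on $[a,a+D]$ and $[a+D,a+2D]$ yields

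$$
\frac{I(a)}{H(a)}\ge D\big(\sqrt\alpha+\alpha\sqrt{1-\alpha}\big)>D.
$$

The last inequality is equivalent to $\alpha(1+\sqrt\alpha)>\sqrt{1-\alpha}$, which holds for $\alpha\ge1/2$. This contradicts the assumption on $D$. ∎

**Lemma 4.** *If $\Gamma\le0$, then $F(x^*)>1/2$. Consequently no refusal occurs at a margin $x\ge x^*$.*

*Proof.* Suppose $F(x^*)\le1/2$. To the right of $z^*$ we have $f/F\le1/y^*$. Hence $F(x^*+s)\le\frac12e^{s/y^*}$ for $s\ge0$, and

$$
F(z^*+s)-F(z^*)\le\tfrac12\big(1-e^{-s/y^*}\big)\qquad(0\le s\le y^*).
$$

By (3),

$$
\Gamma=\int_{x^*}^\infty H-\int_0^{y^*}\big(F(z^*+s)-F(z^*)\big)\,ds\ \ge\ y^*\Big(\ln2-\frac12-\frac1{2e}\Big)>0.
$$

This proves the first claim. The second follows from Lemma 3. ∎

## Appendix C. The Highest Equilibrium Fees

Throughout this appendix, fix an equilibrium with $\pi_N>0$ and $\pi_{NoN}>0$. Let $\bar x$ and $\bar y$ be the maxima of the supports of $X$ and $Y$. Almost every margin played is a best reply, so there are best replies $x_i\to\bar x$ and $y_i\to\bar y$.

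**Lemma 5.** *Let $g_0\in\{\delta,\gamma\}$ and $\bar z=\bar x-\bar y+g_0$.*

1. *Suppose that, along some best replies $x_i\to\bar x$, the probability of a sale with gap at least $g_0$ tends to $1$. Then $\bar x\le A(\bar z)$.*
2. *Suppose that $\bar y>0$ and that, along some best replies $y_i\to\bar y$, the probability of a gap at most $g_0$ tends to $1$. Then $\bar y\le B(\bar z)$.*

*Proof.* **Item 1.** Suppose $A(\bar z)<\alpha<\bar x$. Choose $\epsilon>0$ so small that $A<\alpha$ on $[\bar z-2\epsilon,\infty)$ and $(\bar x-\epsilon)e^{\epsilon/\alpha}>\bar x$. For large $i$, on the stated event, the cutoff satisfies $z\ge\bar z-\epsilon$.

Cutting $x_i$ by $\epsilon$ lowers $d$ and cannot raise the gap. If it provokes a refusal, the cutoff falls further. So on that event the share of ISP N becomes at least $H(z-\epsilon)\ge e^{\epsilon/\alpha}H(z)$. Her payoff becomes at least

$$
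(x_i-\epsilon)e^{\epsilon/\alpha}\big(\pi_N/x_i-o(1)\big),
$$

which exceeds $\pi_N$ for large $i$. This is a contradiction.

**Item 2.** Suppose $B(\bar z)<\beta<\bar y$. Choose $\epsilon>0$ so small that $B<\beta$ on $(-\infty,\bar z+2\epsilon]$ and $(\bar y-\epsilon)e^{\epsilon/\beta}>\bar y$. For large $i$, cutting $y_i$ by $\epsilon$ leaves it positive, so there is no refusal. The cut lowers neither the gap nor the side payment. On the stated event $z\le\bar z+\epsilon$, and the share of ISP NoN becomes at least $F(z+\epsilon)\ge e^{\epsilon/\beta}F(z)$.

Let $s_i$ be her expected share at $y_i$. By (2), $\pi_{NoN}\le(y_i+\rho\delta)s_i$, so $s_i$ is bounded away from zero. Her gain from the cut is at least

$$
\big((y_i-\epsilon)e^{\epsilon/\beta}-y_i\big)s_i-o(1),
$$

which is positive for large $i$. This is again a contradiction. ∎

If $\bar y>0$, at least one of the following holds. They say that at the highest fees the CP withdraws from ISP N or stays on it.

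- **(W)** $\bar x-\bar y\ge\hat d$, and along some best replies $x_i\to\bar x$ the gap is $\gamma$ with probability tending to $1$.
- **(S)** $\bar x-\bar y\le\hat d$, and along some best replies $y_i\to\bar y$ the gap is $\delta$ with probability tending to $1$.

This is immediate if $\bar x-\bar y\ne\hat d$. Suppose equality holds. If $Y$ has no atom at $\bar y$, then $\Pr(Y\ge x_i-\hat d)\to0$, which gives (W). If $X$ has no atom at $\bar x$, then $\Pr(X\ge y_i+\hat d)\to0$, which gives (S).

If both have atoms, then $\bar x$ and $\bar y$ are best replies. The lottery at $(\bar x,\bar y)$ must then select $\gamma$ surely. Otherwise an arbitrarily small cut of $\bar y$ would raise the expected share of ISP NoN by a fixed amount without lowering the side payment. So (W) holds with $x_i=\bar x$.

**Lemma 6.** *Suppose that $\Gamma\le0$, or that $Y>0$ almost surely. Then $\bar x\le x^*$ and $\bar y<y^*+\gamma$. If $\bar y\ge y^*+\delta$, then (W) holds.*

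*Proof.* Suppose $\bar x>x^*$. By Lemma 4 or Lemma 1, margins near $\bar x$ almost surely meet no refusal. If $\bar y\le0$, Lemma 5 with $g_0=\delta$ gives $\bar x\le A(\bar x-\bar y+\delta)\le x^*$, a contradiction.

If $\bar y>0$, take $g_0=\gamma$ under (W) and $g_0=\delta$ otherwise. Both items of Lemma 5 apply. The first gives $A(\bar z)>x^*$, so $\bar z<z^*$. The second then gives $\bar y\le y^*$. But then $\bar z>x^*-y^*=z^*$, a contradiction. Hence $\bar x\le x^*$.

Next, whenever item 2 of Lemma 5 applies, $\bar y\ge y^*+g_0$ is impossible. It would give $\bar z\le z^*$ and hence $\bar y\le y^*$. For $\bar y>0$, that item always applies with $g_0=\gamma$, and it applies with $g_0=\delta$ if (W) fails. ∎

Under (W), define

$$
T=Y-y_0,\qquad \psi(y)=H(\bar x-y+\gamma).
$$

Then $T\le\bar x$ and $\psi(Y)\le v$ almost surely. The next lemma is the main estimate.

**Lemma 7.** *Suppose that (W) holds and that margins of ISP N near $\bar x$ almost surely meet no refusal. Then $\bar x<\ell$ and*

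$$
E(T-\lambda\ell)^+<(\delta-\lambda\ell)\,\frac{E\psi(Y)}{v}. \tag{7}
$$

*In particular, $E\,T^+<\delta$.*

*Proof.* Lemma 5 and (4) give $\bar x\le A(\bar x-\bar y+\gamma)\le A(b)<\ell$. Put $\Psi=E\psi(Y)$. Taking the limit along the best replies in (W) gives $\pi_N=\bar x\Psi$, so $\Psi>0$.

Let ISP N quote $s\in(0,\bar x)$. Her share is always at least $\psi(Y)$. If $T>s$, then $d<\hat d$, and her share is at least $H(a)=v+hv/\delta\ge\psi(Y)+hv/\delta$. Since the deviation is not profitable,

$$
s\Big(\Psi+\frac{hv}{\delta}\Pr(T>s)\Big)\le\bar x\Psi.
$$

Using $T\le\bar x<\ell$, we obtain

$$
\Pr(T>s)<\frac{\Psi}{v}\cdot\frac{\delta}{h}\Big(\frac{\ell}{s}-1\Big)\qquad(0<s<\ell).
$$

Integrate over $(\lambda\ell,\ell)$. Since $\ell\ln(1/\lambda)=h$ and $\delta(1-\lambda)=\lambda h$,

$$
\frac{\delta}{h}\int_{\lambda\ell}^{\ell}\Big(\frac{\ell}{s}-1\Big)ds=\delta-\lambda\ell.
$$

This proves (7). Finally, $T^+\le\lambda\ell+(T-\lambda\ell)^+$, $\Psi\le v$ and $\lambda\ell<\delta$ give the last claim. ∎

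## Appendix D. Proof of Theorem 1

Let $J$ be the realized sum of the payoffs of ISP NoN and the EUs. For a sale,

$$
J=\delta+\sigma+I(z)-yu=(\delta-gu)+\sigma+\int_z^\infty(\theta-x)\,dF. \tag{8}
$$

For a refusal, $J=I(d)-yH(d)\ge I(d)>0$. By (3), the inequality $EJ>\Gamma$ is sufficient for item 2.

The function $I-x^*H$ has derivative $f\cdot(x^*-A)$ on the support, and attains its global minimum at $z^*$. Thus

$$
I(z)\ge I(z^*)+x^*\big(H(z)-n\big)\qquad\text{for all } z. \tag{9}
$$

Part 1 treats equilibria with a zero payoff, and Part 2 proves item 1. Parts 3 to 5 prove item 2.

**Part 1: One ISP earns zero.** Each ISP can secure a non-negative payoff with a zero margin.

Suppose $\pi_N=0$. Item 1 is clear. No positive margin attracts any EU to ISP N, so $H(\gamma-Y)=0$ almost surely. Then $\theta_+$ is finite and $\gamma-Y\ge\theta_+>b$, so $d>\hat d$. Every sale therefore has $u=0$, and $J>0\ge\Gamma$ in every outcome.

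Suppose $\pi_{NoN}=0$. The deviation $y=0$ and (1) show that $X+\delta\le\theta_-$ almost surely. By (2) and (8), every sale has $J\ge(\delta-gu)+\delta u>0$, so $EJ>\Gamma$. Also, $\pi_N\le\bar x<\theta_-+y^*\le\pi_N^*$, because $x^*$ maximizes $xH(x-y^*)$ over all $x\ge0$.

From now on both payoffs are positive, so Lemma 6 applies.

**Part 2: ISP N loses.** If $\bar y<y^*+\delta$, put $y'=\max\{\bar y-\delta,0\}$. Every cutoff is then at least $x-y'$. Otherwise (W) holds, and we put $y'=\max\{\bar y-\gamma,0\}$. The cutoff is then at least $x_i-y'$ with probability tending to $1$.

In both cases $y'<y^*$, and $\pi_N\le xH(x-y')$ for some $x\ge0$. Optimality of $x^*$ in the benchmark gives

$$
\pi_N\le\frac{x}{x+y^*-y'}\,\pi_N^*<\pi_N^*.
$$

In the remaining parts, assume $\pi_{NoN}\le y^*(1-n)$.

**Part 3: Consequences of a high fee.** Suppose $\bar y\ge y^*+\delta$, so that (W) holds. Put $\tau=y^*-y_0$. We claim that

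$$
a\le z^*<b,\qquad \tau\ge0,\qquad \bar x\ge\delta+\tau,\qquad y_0(1-v)\le y^*(1-n). \tag{10}
$$

The inequalities $a\le z^*$ and $\bar x\ge\delta+\tau$ follow from $\hat d\le\bar x-\bar y$ and $\bar x\le x^*$.

Suppose $y_0>y^*$, and let ISP NoN quote $y^*$. The CP surely withdraws, and the cutoff is at least $\gamma-y^*>b$. If $\gamma-y^*\le z^*$, then (4) gives

$$
x^*\le A(\gamma-y^*)\le A(b)<\gamma\le x^*,
$$

which is absurd. So the cutoff exceeds $z^*$, and ISP NoN earns more than $y^*(1-n)$. This contradiction proves $\tau\ge0$.

Similarly, $b\le z^*$ would give $x^*\le A(b)<\gamma=b+y_0\le x^*$. Finally, if $y_0>0$, every margin $y\in(0,y_0)$ earns at least $y(1-v)$. This proves (10).

**Part 4: The case $x^*\le y^*$.** Here $z^*\le0$ and $F(z^*)\ge1/2$. By Lemma 3 there are no refusals.

Fix a best reply $y$, and let $\bar u$ be the expected share of ISP N against it. Then $y(1-\bar u)\le y^*(1-n)$. By (9), EU welfare conditional on $y$ exceeds $U^*$ by at least

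$$
\delta+(y^*-y)+x^*(\bar u-n).
$$

If $\bar u\ge n$, this is at least $\delta-(y-y^*)^+$. If $\bar u<n$, then $(y^*-y)(1-\bar u)\ge y^*(n-\bar u)$. Hence $y^*-y\ge x^*(n-\bar u)$, and the expression is at least $\delta$. Averaging over $y$,

$$
U-U^*\ge\delta-E(Y-y^*)^+.
$$

The right side is positive if $\bar y<y^*+\delta$. Otherwise $Y-y^*\le T$ by (10), and Lemma 7 shows that it is positive.

**Part 5: The case $x^*>y^*$.** Here $n>1/2$. We prove that $EJ>\Gamma$.

For a sale with $z\le z^*$ we have $u\ge n$. So (3), (8) and (9) give

$$
J-\Gamma\ge\delta-(y-y^*)u. \tag{11}
$$

**Case 5-a: either $\bar y<y^*+\delta$, or $\bar y\ge y^*+\delta$ and $\bar x\le m$.** We show that $J\ge\Gamma$ in every outcome, strictly for every sale with $u<1$. Such sales have positive probability because $\pi_{NoN}>0$. Refusals have $J>0\ge\Gamma$, so consider a sale.

Suppose $z>z^*$. Since $x\le x^*$, (8) gives

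$$
J\ge(\delta-gu)+\int_z^\infty(\theta-x^*)\,dF.
$$

The integral exceeds $\Gamma$ if $z\le x^*$. It is positive if $z>x^*$ and $u>0$. If $u=0$, then $J\ge\delta$. In each case $J>\Gamma$.

Suppose $z\le z^*$ and $y<y^*+g$. Then (11) and (2) give $J-\Gamma>\delta-gu\ge0$.

Suppose finally that $z\le z^*$ and $y\ge y^*+g$. Lemma 6 forces $g=\delta$, so $z\le a$. Moreover, (W) holds and $\bar x\le m$. Hence

$$
y-\delta\le\bar x-a\le \frac{I(a)}{H(a)}\le \frac{I(z)}{u}.
$$

By (8), $J\ge\delta(1-u)\ge0\ge\Gamma$, as required.

**Case 5-b: $\bar y\ge y^*+\delta$ and $\bar x>m$.** By Lemma 3, margins near $\bar x$ meet no refusal, so Lemma 7 applies. By (7), it suffices to show that almost every outcome satisfies

$$
J-\Gamma\ge(\delta-\lambda\ell)\frac{\psi(y)}{v}-(T-\lambda\ell)^+. \tag{12}
$$

First consider a refusal. Put $\bar d=\bar x-y\ge\max\{d,\hat d\}$. The gap $\gamma$ is optimal at $\bar d$, so

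$$
J-\Gamma\ge I(\bar d)\ge\delta H(\bar d+\delta)+hH(\bar d+\gamma)\ge(\gamma+h)\psi(y)\ge2h\psi(y).
$$

By (10), $v=\lambda H(a)>\lambda/2$. By (4), $\delta-\lambda\ell<\delta(1-\lambda)=\lambda h$. Thus $(\delta-\lambda\ell)/v<2h$, and (12) holds.

For a sale, since $\psi(y)\le v$, it is enough to prove

$$
J-\Gamma\ge\delta-\max\{T,\lambda\ell\}. \tag{13}
$$

If $z\le z^*$, this follows from (11), because $y-y^*\le T$.

Let $z>z^*$. By (10), the gap is $\gamma$ and $u\le v<n$. Put $k=2n-1\in(0,1)$. From (3), (9) and $\Gamma\le0$, we get $I(z)-\Gamma\ge x^*(u-k)^+$. Hence

$$
J-\Gamma\ge\delta-uT-(1-u)Q(u),\qquad Q(u)=\frac{y_0u-x^*(u-k)^+}{1-u}.
$$

So (13) follows once we show that $Q\le\lambda\ell$ on $[0,v]$.

This is clear if $y_0\le0$, so let $y_0>0$. The function $Q$ increases on $[0,k]$. On $[k,n]$ it is a ratio of affine functions, hence monotone. It decreases there, since $Q(k)>0$ and $Q(n)=-\tau n/(1-n)\le0$. Thus, with $j=\min\{k,v\}$, the last inequality in (10) gives

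$$
Q(u)\le\frac{y_0\,j}{1-j}\le\frac{y^*(1-k)}{2(1-v)}\cdot\frac{j}{1-j}. \tag{14}
$$

Next we bound $\ell$ from below. By (10), $\gamma=b+y_0>x^*-\tau$ and $(1-v)\tau\ge y^*(n-v)$. Also, $\delta=\lambda\gamma\ge v\gamma$. Therefore

$$
\ell>\bar x\ge\delta+\tau\ge vx^*+(1-v)\tau\ge vx^*+y^*(n-v)=y^*\,\frac{1-k^2+4kv}{2(1-k)}. \tag{15}
$$

Since $\lambda\ge v$, (14) and (15) reduce the claim to

$$
(1-k)^2\frac{j}{1-j}\le v(1-v)(1-k^2+4kv).
$$

We check this on two ranges of $v$. On each, the right side of the inequality stated below is log-concave in $v$, so it suffices to check the endpoints.

- For $v\le k$, we need $(1-k)^2\le(1-v)^2(1-k^2+4kv)$. At $v=0$ this reads $1-k\le1+k$. At $v=k$ it reads $1\le1+3k^2$.
- For $k\le v\le n=(1+k)/2$, we need $k(1-k)\le v(1-v)(1-k^2+4kv)$. At $v=k$ this reads $1\le1+3k^2$. At $v=n$ it reads $4k\le(1+k)^3$.

All four endpoint inequalities hold. This proves (12) and completes the proof. ∎

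## Appendix E. Proof of Theorem 2

**Part 1: The set of qualities.** Write $\pi^*=\pi_{NoN}^*$, and let $V(x)=\max_{y\ge0}yF(x-y)$. The function $V$ is non-decreasing, $V(x^*)=\pi^*$, and $V(x)<\pi^*$ for $x<x^*$.

Since $y^*-\pi^*=x^*(1-n)<x^*$, we can choose $\xi\in(y^*-\pi^*,x^*)$ and then $r_1,r_2$ with

$$
\max\{V(\xi),\ y^*-\xi,\ \pi^*-\eta\}<r_1<r_2<\pi^*.
$$

Note that $r_1>V(\xi)\ge\max\{0,\xi-\theta_+\}$. Hence $r_1>0$ and $H(-r_1)>0$.

Let $O_\epsilon$ be the set of pairs $0<\delta<\gamma$ with $\delta<\epsilon$, $\lambda<\epsilon$, $\hat d$ finite and $y_0\in(r_1,r_2)$. This set is open, because $R$ crosses $\lambda$ strictly at $\hat d$.

To see that it is non-empty, fix $r\in(r_1,r_2)$ and put $G(g)=gH(g-r)$. This continuous function is positive on some interval $(0,g_1]$ and tends to $0$ at $0$ and at $\infty$. So for every small $\delta$ there is $\gamma>g_1$ with $G(\gamma)=G(\delta)$. For this pair, $y_0=r$ and $\lambda<\delta/g_1$.

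For fixed $\kappa_u$, the set $O_\epsilon$ corresponds to an open set of qualities. Below, $o(1)$ refers to $\epsilon\to0$, uniformly over $O_\epsilon$ and over all equilibria.

**Part 2: The fee of ISP NoN.** Margins just below $y_0$ secure

$$
\pi_{NoN}\ge y_0(1-v)\ge y_0-o(1). \tag{16}
$$

A margin $y$ earns at most $y^++\rho\delta$. Hence $Y\ge y_0-o(1)>0$ almost surely, and there are no refusals. We claim that

$$
EY<y_0+\delta. \tag{17}
$$

If $\pi_N=0$, then, as in Part 1 of Appendix D, $Y\le\gamma-\theta_+<\gamma-b=y_0$. So let $\pi_N>0$.

Suppose (W) fails. Then (S) holds, and Lemma 6 gives $\bar x\le\bar y-y_0<y^*+\delta-r_1$. Taking the limit along the best replies in (S), we get, for small $\epsilon$,

$$
\pi_{NoN}=(\bar y+\rho\delta)\,E\,F(X-\bar y+\delta)\le V\big(\bar x+(1+\rho)\delta\big)\le V(\xi).
$$

Since $V(\xi)<r_1<y_0$, this contradicts (16). Thus (W) holds, and Lemma 7 gives (17).

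**Part 3: Payoffs.** We have $\pi_{NoN}\le EY-E[Yu]+\rho\delta$. Together with (16) and (17), this gives

$$
\pi_{NoN}=y_0+o(1),\qquad EY=y_0+o(1),\qquad E[Yu]=o(1).
$$

Since $Y$ is bounded away from zero, $Eu=o(1)$. Hence $\pi_N\le P\,Eu=o(1)$.

Every cutoff is at least $-P$, and $H(-P)>0$. So $I(z)\le u\,I(-P)/H(-P)$, and

$$
U=\delta-EY+E\,I(z)=-y_0+o(1).
$$

Finally, $U^*-\Gamma=-\pi^*$ by (3), and $\pi^*-\eta<r_1<y_0<r_2<\pi^*$. All the stated inequalities follow for small $\epsilon$. ∎

## Appendix F. Proof of Corollaries 1 to 3

**Corollary 1.** Theorem 2, with $\eta<\min\{\Gamma,\pi_N^*\}$, shows that item 1 implies item 3. Lemma 2 shows that item 3 implies item 2. Theorem 1 shows that item 2 implies item 1. ∎

**Corollary 2.** Since $A$ is strictly decreasing, $I(z^*)=\int_{z^*}^\infty A\,dF<x^*n$. If $n\le1/2$, then $x^*\le y^*$, and (3) gives $\Gamma<0$.

For $n>1/2$, take the unit exponential distribution conditioned on $[0,L]$, and let $z$ solve $H(z)=n$. Translate the distribution so that this quantile equals $A(z)-B(z)$, which makes it the benchmark cutoff. As $L\to\infty$, we have $I(z^*)\to n$ and $y^*\to(1-n)/n$. Thus $\Gamma\to2n-1>0$.

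In the uniform model, $x^*=(2t_{NoN}+t_N)/3$, $y^*=(2t_N+t_{NoN})/3$ and $I(z^*)=nx^*/2$. Hence $\Gamma=n(x^*/2-y^*)=-nt_N/2$. ∎

**Corollary 3.** Exchanging the ISPs replaces $\theta$ by $-\theta$, which preserves Assumption 1. Item 1 follows from Theorem 1 and Corollary 2, with the ISP in question as the adopter. If $F$ is symmetric, the two games of unilateral adoption coincide. Theorem 2 and Lemma 2 then give item 2. ∎

## Appendix G. Proof of Theorem 3

**Part 1: The market.** Label the ISPs $0,1,2$. Let $\theta_j$ be an EU's taste for ISP $j$ minus her taste for ISP $0$, and put

$$
r=\max\{0,\theta_1,\theta_2\}-\min\{0,\theta_1,\theta_2\}.
$$

Let $(\theta_1,\theta_2)$ have density $\varphi(r)=(2-r)/4$ on the hexagon $r\le1$. The set $\{r\le s\}$ has area $3s^2$, so the density integrates to $1$. It is concave on its support, hence log-concave. It is also invariant under relabeling of the ISPs.

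The variable $\theta=\max\{\theta_1,\theta_2\}$ has density $2\big(t^+\varphi(t^+)+\int_{|t|}^1\varphi\big)$ at $t$, that is,

$$
f(t)=\begin{cases}(1+t)(3+t)/4, & -1\le t\le0,\\[2pt] (3-t^2)/4, & 0\le t\le1.\end{cases}
$$

Marginals of log-concave functions are log-concave [14]. Hence the distribution function of $\theta$ is log-concave, and first-order conditions identify best replies in the neutral market. The symmetric neutral equilibrium has margin $F(0)/f(0)=4/9$, and

$$
\pi^*=\frac4{27}>0.148,\qquad U^*=E\theta^+-\frac49=\frac5{16}-\frac49>-0.132.
$$

Each $\theta_j$ has a symmetric log-concave density on $[-1,1]$. Thus

$$
\Pr(\theta_j<-t)\le\frac{(1-t)^+}{2}\qquad(t\ge0). \tag{18}
$$

**Part 2: The equilibrium after adoption.** Take $\kappa_u=1$, $\kappa_{ad}=2$, $\tilde q_f=1.139$ and $\tilde q_p=1.14$. Then $\delta=0.001$, $\gamma=1.14$ and $\rho=2$. Let ISP $0$ adopt and quote $y=0.14$, and let both rivals quote zero margins. After any fees, fix any optimal continuation.

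With the premium quality, the CP minimizes $g_1u_1+g_2u_2$, where $u_j$ is the share of ISP $j$ and $g_j\in\{\delta,\gamma\}$ is its gap. She pays $\rho(\delta-g_1u_1-g_2u_2)$, which is at most $\rho\delta$ times the adopter's share.

Since $\gamma-y=1$, withdrawing from both rivals moves every EU to ISP $0$, whatever non-negative margins they quote. So every optimal choice of the CP leaves them without subscribers, and neither has a profitable deviation. The adopter earns $0.142$, and a lower margin earns her less.

Now let her quote $y=0.14+t$ with $t>0$.

- Suppose there is no sale, or the CP stays on at least one rival. By (18), the adopter earns at most
$$
(y+\rho\delta)\frac{(1-y+\delta)^+}{2}\le\frac{1.003^2}{8}<0.142.
$$
- Suppose the CP withdraws from both rivals. Their total share is $u=\Pr(\theta>1-t)$. Optimality for the CP requires $\gamma u\le\delta$, which forces $t<1$. Since $f\ge1/2$ on $[0,1]$, we get $u\ge t/2$. The adopter earns $0.142+t-(y+\rho\gamma)u<0.142$, because $y+\rho\gamma>2$.

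So these margins form an equilibrium. The adopter earns $0.142<\pi^*$, the rivals earn zero, and EU welfare is $\delta-y=-0.139<U^*$. By symmetry, the same continuation deters each of the three ISPs. ∎
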